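# Mode Collapse of Gaussian Mixture Jump Bridges on Large Lattice Increments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pfohl et al. generate time series with jump bridges whose kernels are fitted by scaled Gaussians, and they suggest Gaussian mixtures as an improvement. We show that the method can fail completely for every fixed number of components. Let the increment be $M+Z$, possibly with a random sign, where $Z$ has a fixed law with support $\{0,\dots,n\}$. Take fixed bridge noise and smoothing at most $1/\log M$. As $M\to\infty$, the exact minimizer of the loss, simulated in continuous time, produces an increment of modulus close to $M$ with probability tending to one, however small $\mathbb P(Z=0)$ is. The same holds for every Markov superposition with a fixed positive jump weight. For a single Gaussian, the remaining probability is $M^{-(2\pi-5)+o(1)}$. The proof uses a count of zeros, which shows that every Kullback–Leibler optimal Gaussian mixture for the Rayleigh law has a lighter tail than that law.

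## 1 Introduction

Simulation-free training has made it practical to learn stochastic dynamics from irregularly observed time series. A common recipe joins consecutive observations by a Gaussian bridge and regresses a network on its drift [12]. Generator matching [3] extends such regressions to jump processes. Pfohl et al. [8] used it to construct jump bridges for time series, and made the loss computable by fitting the jump kernel with a scaled Gaussian. Their exactness statement concerns the unrestricted kernel, and their stability theorem takes the error of a single transition as given. They identify the Gaussian restriction as a limitation and suggest Gaussian mixtures as a remedy.

Existing results do not determine what the restriction costs. The follow-up [9] studies exact minimizers for diffusion bridges, where no jump kernel has to be fitted. In discrete-time diffusion samplers, Gaussian transitions can have arbitrarily large Kullback–Leibler error, and mixtures were proposed as a remedy there as well [5]. Moment matching improves convergence as the steps become short [11], but the jumps in [8] do not shrink with the time step. Approximation by Gaussian mixtures in Kullback–Leibler divergence is studied in [7]. A small divergence, however, does not give relative accuracy in the far tail, and this tail turns out to determine the weights of the generated modes.

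In this paper, we show that the fitted sampler can put almost all of its mass on an arbitrarily unlikely value. This happens in dimension one, for data with two values, and without estimation or discretization error. To our knowledge, no such lower bound is known for a single Gaussian or for mixtures.

**Contributions.** Throughout, the number $k$ of components, the bridge noise $\eta>0$ and the diffusion weight $\alpha<1$ are arbitrary but fixed.

- Theorem 3.2 shows that all components of an optimal Gaussian mixture for the Rayleigh density $u_+e^{-u^2/2}$ have variance less than one. This density is the limiting jump distribution for large increments.
- Theorem 3.3 considers increments with modulus in $\{M,\dots,M+n\}$ and fixed positive weights. For $M\to\infty$ and smoothing $\rho\le1/\log M$, the sampler collapses onto modulus $M$ at a polynomial rate. For $k=1$ we find the exact exponent.
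- Corollaries 4.1 and 4.2 deduce that the worst-case total variation error of one transition equals one. They also transfer the collapse to random walks generated by the factorized method in any dimension.

The theorems are proved in Appendices A and B.

## 2 Problem Setting

We recall the construction of [8] in dimension one, on the interval $[0,1]$, with previous observation $x_0=0$. The next observation has a law $\nu$ with finite support in $\mathbb R\setminus\{0\}$. We write $a_\pm=\max(\pm a,0)$ and denote by $\phi_v$ the centered Gaussian density with variance $v$.

For $\eta,\rho>0$, let $\tau_t=\sigma_t^2=\eta^2t(1-t)+\rho^2$. The bridge to an endpoint $z$ has density $p_t^z(x)=\phi_{\tau_t}(x-tz)$, and

$$
\xi_t^z(x):=\partial_t\log p_t^z(x)=\frac{z(x-tz)}{\tau_t}+b_t\Big(\frac{(x-tz)^2}{\tau_t}-1\Big),\qquad b_t=\frac{\eta^2(1-2t)}{2\tau_t}.\tag{2.1}
$$

The jump bridge of [8, Theorem 3.3] leaves $x$ at rate $\xi_t^z(x)_-$ and lands according to the probability density $J_t^z\propto(\xi_t^z)_+\,p_t^z$. With the posterior weights $w_t^z(x)\propto\nu(\{z\})p_t^z(x)$, put

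$$
\lambda_t^z(x)=w_t^z(x)\,\xi_t^z(x)_-,\qquad \lambda_t(x)=\sum_z\lambda_t^z(x),\qquad J_{t,x}=\sum_z\frac{\lambda_t^z(x)}{\lambda_t(x)}J_t^z .
$$

The density $J_{t,x}$ is needed only where $\lambda_t(x)>0$.

Let $\mathcal G_k$ be the set of mixtures of at most $k$ Gaussian densities, with arbitrary weights, means and positive variances. We call $f\in\mathcal G_k$ *optimal* for a density $J$ if it minimizes $\mathrm{KL}(J,f)=\int J\log(J/f)$ over $\mathcal G_k$.

Conditionally on $(t,x)$, the jump loss of [8] at a kernel $\Lambda f$ equals

$$
\Lambda-\lambda_t(x)\log\Lambda+\lambda_t(x)\,\mathrm{KL}(J_{t,x},f)+\text{const}.
$$

Its pointwise minimizer therefore has rate $\lambda_t(x)$ and a destination density $f_{t,x}$ that is optimal for $J_{t,x}$. Any measurable choice of $f_{t,x}$ is allowed. The method of [8] is the case $k=1$.

The *fitted sampler* $Y$ with diffusion weight $\alpha\in[0,1]$ jumps at rate $(1-\alpha)\lambda_t(x)$ from $x$ to a point drawn from $f_{t,x}$. Between jumps it follows

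$$
\mathrm dY_t=\alpha\Big(\bar z_t-\frac{\eta^2t}{\tau_t}(Y_t-t\bar z_t)\Big)\mathrm dt+\sqrt\alpha\,\eta\,\mathrm dW_t,\qquad \bar z_t=\sum_z z\,w_t^z(Y_t).\tag{2.2}
$$

We allow both $Y_0\sim\mathcal N(0,\rho^2)$ and $Y_0=0$. The process does not explode, since the drift is Lipschitz, the rate is locally bounded, and the destinations have uniformly bounded second moments by Lemma 3.1 below.

Suppose that $Y_0\sim\mathcal N(0,\rho^2)$. If $\alpha=1$, or if $f_{t,x}$ is replaced by $J_{t,x}$, then $Y_1\sim\nu*\mathcal N(0,\rho^2)$ by [8, Remark 3.2 and Proposition 3.4]. Any deviation from this law is thus caused by the restriction to $\mathcal G_k$.

## 3 Collapse of the Interpolating Markov Process

We first study a single fitted jump, and then the effect of many jumps.

### 3.1 Optimal Mixtures for the Jump Distribution

Optimal mixtures exist, and their moments are controlled by those of the target.

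**Lemma 3.1.** *Let $J$ be a bounded probability density with finite second moment. Then an optimal $f\in\mathcal G_k$ exists. Every optimal $f$ has the same mean and variance as $J$. For all $m\in\mathbb R$ and integers $p\ge1$,*

$$
\int(u-m)^{2p}f(u)\,\mathrm du\le C_p\int(u-m)^{2p}J(u)\,\mathrm du,
$$

*where $C_p$ depends only on $p$.*

In the coordinate $u=(x-tz)/\sigma_t$, the density $J_t^z$ is proportional to

$$
\big(au+b_t(u^2-1)\big)_+\,\phi_1(u),\qquad a=z/\sigma_t.\tag{3.1}
$$

For large positive $z$, it approaches the Rayleigh density $R(u)=u_+e^{-u^2/2}$. A mixture could reproduce the decay $e^{-u^2/2}$ by using a component of variance one. The next theorem shows that the loss never selects such a component. Write $\|g\|=\int(1+u^2)|g(u)|\,\mathrm du$.

**Theorem 3.2.** *Let $k\ge1$, and let $\kappa_k$ be the supremum of the variances of components with positive weight, taken over all mixtures in $\mathcal G_k$ that are optimal for $R$.*

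*(i) We have $\kappa_k<1$ for every $k$, and $\kappa_1=2-\pi/2$.*

*(ii) For every $v>\kappa_k$ and $B\ge1$, there are $\varepsilon_0,C>0$ with the following property. If a probability density $J$ satisfies $J\le B$ and $\|J-R\|\le\varepsilon_0$, then every optimal mixture for $J$ satisfies $f(u)\le Ce^{-u^2/(2v)}$ on $\mathbb R$.*

### 3.2 Collapse onto the Smallest Increment

Let $n\ge1$, and let $Z$ take each value $j\in\{0,\dots,n\}$ with probability $\nu_j>0$, where $\sum_j\nu_j=1$. Let $S\in\{-1,1\}$ be independent of $Z$ with $\mathbb P(S=1)>0$. The constant sign $S=1$ is allowed. Denote by $\nu^M$ the law of $S(M+Z)$, and set

$$
\gamma_k=\begin{cases}3-4\kappa_k,&\kappa_k\le1/2,\\ 1/\kappa_k-1,&\kappa_k>1/2.\end{cases}
$$

Theorem 3.2 gives $0<\gamma_k<3$.

**Theorem 3.3.** *Fix $k\ge1$, $\eta>0$, $\alpha\in[0,1)$, $\delta\in(0,1/2)$ and the law of $(S,Z)$. Let $Y$ be the fitted sampler for $\nu^M$. As $M\to\infty$,*

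$$
\mathbb P\big(\big||Y_1|-M\big|>\delta\big)\le M^{-\gamma_k+o(1)},
$$

*uniformly in $0<\rho\le1/\log M$ and in the choice of optimal mixtures. For $k=1$, and with the same uniformity,*

$$
\mathbb P\big(\big||Y_1|-M\big|>\delta\big)=M^{-(2\pi-5)+o(1)}.
$$

Informally, the mechanism is as follows. The bridges move at speed about $M$, and neighboring bridges are $s=t/\sigma_t$ standard deviations apart. The particle repeatedly falls behind its bridge and jumps ahead again, about $M$ times in total.

It changes to the next slower bridge if it falls halfway back without jumping, which has probability about $e^{-s^2/8}$. For the exact kernel, these changes are balanced by jumps that land halfway to the next faster bridge, since $\int_{s/2}^\infty R=e^{-s^2/8}$. Fitting preserves the jump rate but thins this tail. Shortly before $s^2$ reaches $8\log M$, downward changes are still likely and upward changes are not. Shortly afterwards, both are unlikely. This comparison of competing exponential rates is familiar from simulated annealing [2].

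**Remark 3.4.** If $S$ is uniform, then $\nu^M$ is symmetric. Subtracting the mean increment before training therefore does not remove the example.

## 4 Consequences for Time Series

The stability bound [8, Theorem B.2] propagates a bound $\varepsilon$ on the squared Wasserstein error of one transition. For the unrestricted kernel in dimension one, $\varepsilon=\rho^2$ is admissible. For the fitted sampler, this error need not vanish with $\rho$.

**Corollary 4.1.** *Under the assumptions of Theorem 3.3, uniformly in $0<\rho\le1/\log M$,*

$$
W_2^2(P_{Y_1},\nu^M)\ge\mathbb E[Z^2]-o(1),\qquad
\mathrm{TV}\big(P_{Y_1},\nu^M*\mathcal N(0,\rho^2)\big)\ge1-\nu_0-o(1).
$$

*Hence, for all fixed $k\ge1$, $\eta>0$ and $\alpha<1$,*

$$
\sup_{\nu\text{ with two atoms}}\ \liminf_{\rho\to0}\ \mathrm{TV}\big(P_{Y_1},\nu*\mathcal N(0,\rho^2)\big)=1.
$$

*Proof.* The map $x\mapsto|x|-M$ is 1-Lipschitz and sends $\nu^M$ to the law of $Z$, while $|Y_1|-M\to0$ in probability. Lower semicontinuity of $W_2$ gives the first bound. For the second, test with the set $\{x:||x|-M|\le1/4\}$. For the last claim, take $S=1$, $n=1$ and $\nu_0$ arbitrarily small. ∎

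For $S=1$ and large $M$, the squared error exceeds $\operatorname{Var}Z$. The sampler is then further from the data than the deterministic prediction of the mean.

Now consider a random walk in $\mathbb R^d$ observed at the times $0,1,\dots,N$. Assume that all coordinates of all increments are independent with law $\nu^M$. We use this increment law as the conditional law for every value of the memory.

**Corollary 4.2.** *Generate this walk by [8, Algorithm 2] in continuous time, with the factorized kernels of [8, Remark 3.7] fitted over $\mathcal G_k$. Under the assumptions of Theorem 3.3, with probability at least $1-NdM^{-\gamma_k+o(1)}$, every coordinate of every generated increment has modulus within $\delta$ of $M$.*

*Proof.* The posterior factorizes. After translation by the previous observation, each coordinate on each interval is the sampler of Section 2 with $Y_0=0$. A union bound gives the claim. ∎

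## 5 Conclusions

We showed that no fixed number of Gaussian components gives a nontrivial worst-case total variation guarantee for the jump bridge of [8]. Superposition with the exact diffusion does not prevent the collapse at any fixed positive jump weight. The loss reproduces the jump rate but underestimates the tail of the destination law, and the mode weights depend on a balance between the two.

The results are asymptotic and concern exact minimizers in continuous time. We make no claim about the size of the effect in the experiments of [8]. We also keep $k$, $\eta$ and $\alpha$ fixed as $M$ grows. It remains open how fast $k$ or $\eta$ must grow with $M$ to prevent the collapse, and whether the exponent $\gamma_k$ is sharp for $k\ge2$.

## Appendix A. Proofs from Section 3.1

Write $D(J)=\inf_{f\in\mathcal G_k}\mathrm{KL}(J,f)$.

**Lemma A.1.** *Let $J_l$ and $J$ be probability densities bounded by $B$, with finite second moments and $\|J_l-J\|\to0$. Let $f_l\in\mathcal G_k$ satisfy $\mathrm{KL}(J_l,f_l)\le D(J_l)+o(1)$. Along a subsequence, the weights converge, and the mean and variance of each component with positive limiting weight converge in $\mathbb R\times(0,\infty)$. The limiting mixture is optimal for $J$.*

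*Proof.* We may assume that $J_l\to J$ almost everywhere. Fatou's lemma for $J_l\log(B/J_l)\ge0$ gives $\limsup\int J_l\log J_l\le\int J\log J$. Each fixed $g\in\mathcal G_k$ satisfies $|\log g|\le C(1+u^2)$, so $\int J_l\log g\to\int J\log g$. Hence $\limsup\mathrm{KL}(J_l,f_l)\le D(J)$.

Pass to a subsequence along which the weights converge, each component converges weakly on $[-\infty,\infty]$, and its parameters either converge or leave every compact subset of $\mathbb R\times(0,\infty)$. In the second case, the limit is singular with respect to Lebesgue measure. The absolutely continuous part of $\lim f_l$ is therefore $\beta g$, where $g\in\mathcal G_k$ and $\beta$ is the limiting weight of the components of the first kind.

Relative entropy is jointly weakly lower semicontinuous [1, Lemma 1.4.3]. Thus $\beta>0$ and $\mathrm{KL}(J,g)-\log\beta\le D(J)$. This forces $\beta=1$ and the optimality of $g$. ∎

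*Proof of Lemma 3.1.* Existence follows from Lemma A.1 with $J_l=J$. Let $f=\sum_i\pi_i\varphi_i$ be optimal, with $\pi_i>0$ and $\varphi_i=\phi_{v_i}(\cdot-\mu_i)$. We may differentiate under the integral, because the parameter derivatives of $\log f$ are locally uniformly $O(1+u^2)$.

Varying the weights shows that $\int J\varphi_i/f$ does not depend on $i$. Its $\pi$-weighted average is one, so it equals one. Varying $\mu_i$ and $v_i$ then gives

$$
\int Q\,\Big(\frac Jf-1\Big)\varphi_i\,\mathrm du=0\qquad\text{for every polynomial }Q\text{ of degree at most }2.\tag{A.1}
$$

Thus $J_i=J\varphi_i/f$ is a probability density with mean $\mu_i$ and variance $v_i$, and $J=\sum_i\pi_iJ_i$. By Jensen's inequality,

$$
\int(u-m)^{2p}\varphi_i\le C_p\big((\mu_i-m)^2+v_i\big)^p\le C_p\int(u-m)^{2p}J_i .
$$

Summing with the weights $\pi_i$ completes the proof. ∎

For a signed measure or a function $\mu$, let $\operatorname{sc}(\mu)$ be the least degree of a nonzero polynomial $Q$ with only real roots such that $Q\mu\ge0$. For a continuous function, this is the number of sign changes. Adding a point mass at $a$ raises $\operatorname{sc}$ by at most two, since $Q$ can be multiplied by $(u-a)^2$. We need the following form of Laguerre's classical rule of signs [10, Part V].

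**Lemma A.2.** *Let $\mu\ne0$ satisfy $\int e^{-cu^2}\mathrm d|\mu|<\infty$ for all $c>0$. For $v>0$, the function $\mu*\phi_v$ has at most $\operatorname{sc}(\mu)$ real zeros, counted with multiplicity.*

*Proof.* Let $Q$ have degree $m=\operatorname{sc}(\mu)<\infty$. Up to a positive factor and a rescaling, $\mu*\phi_v$ is $F(x)=\int e^{xu-u^2/(2v)}\mathrm d\mu(u)$. By Rolle's theorem, an operator $\partial_x-a$ with real $a$ lowers the number of real zeros by at most one.

If $F$ had $m+1$ zeros, then $Q(\partial_x)F=\int e^{xu-u^2/(2v)}Q\,\mathrm d\mu$ would have a zero, and so $Q\mu=0$. But then $F$ is a nontrivial sum of at most $m$ exponentials, which has fewer than $m$ zeros. ∎

*Proof of Theorem 3.2.* Let $f=\sum_i\pi_i\phi_{v_i}(\cdot-\mu_i)$ be optimal for $R$, with distinct components and positive weights.

*Step 1: $f$ has exactly $k$ components.* We use the directional derivative argument for mixture likelihoods [6]. If $f$ had fewer components, then $(1-\epsilon)f+\epsilon\varphi\in\mathcal G_k$ for every Gaussian density $\varphi$. Letting $\epsilon\downarrow0$ gives $\int R\varphi/f\le1$. Letting $\varphi$ concentrate at a point gives $R\le f$ everywhere, hence $R=f$. This is impossible, since $R$ vanishes on $(-\infty,0]$.

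Now suppose that some $v_i\ge1$. Then $\psi=R/f-1$ satisfies $|\psi(u)|\le Ce^{C|u|}$. We count its sign changes in two ways.

*Step 2: $\operatorname{sc}(\psi)\le2k$.* We insert the components one variance at a time, following the idea of Kalai, Moitra and Valiant [4]. For $0\le r<1$, put

$$
G_r=-\sqrt{2\pi}\,\phi_{1-r}'-\sum_{i:\,v_i>r}\pi_i\,\phi_{v_i-r}(\cdot-\mu_i).
$$

The function $G_0(u)=ue^{-u^2/2}-f(u)$ has the same sign as $\psi$ everywhere. Let $r_1<\dots<r_L$ be the distinct variances below one, where $L=0$ is possible, and set $r_0=0$.

Only components with $v_i\ge1$ occur in $G_{r_L}$, and their quotients by $\phi_{1-r_L}$ are log-convex. Therefore $G_{r_L}/\phi_{1-r_L}$ is a linear function minus a convex function, and $\operatorname{sc}(G_{r_L})\le2$. Moreover,

$$
G_{r_{l-1}}=\Big(G_{r_l}-\sum_{i:\,v_i=r_l}\pi_i\delta_{\mu_i}\Big)*\phi_{r_l-r_{l-1}}.
$$

At most $k-1$ point masses are inserted in total. Lemma A.2 gives $\operatorname{sc}(G_0)\le2+2(k-1)=2k$.

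*Step 3: optimality requires more sign changes.* Let $H_v=\psi*\phi_v$ and $H_0=\psi$. By (A.1), $H_{v_i}$ has a zero of multiplicity at least three at $\mu_i$.

Let $a_1<\dots<a_q$ be all the distinct variances, and set $a_0=0$. Let $k_l$ be the number of components with variance $a_l$, and let $N_l$ be the number of real zeros of $H_{a_l}$ with multiplicity. A zero of multiplicity at least three contributes at most one sign change. Together with Lemma A.2, this gives

$$
N_l\le\operatorname{sc}(H_{a_{l-1}}),\qquad \operatorname{sc}(H_{a_l})\le N_l-2k_l .
$$

By Step 2, $N_q\le2k-2(k-k_q)=2k_q$. This contradicts $N_q\ge3k_q$. Hence all $v_i<1$.

*Step 4: compactness.* Let $J_l\le B$ and $\|J_l-R\|\to0$, and let $f_l$ be optimal for $J_l$. By Lemma A.1 and Step 1, along a subsequence all $k$ components of $f_l$ converge to those of an optimal mixture for $R$.

Taking $J_l=R$ shows that the supremum $\kappa_k$ is attained, so $\kappa_k<1$. For general $J_l$ and $v>\kappa_k$, the quantity $\sup_uf_l(u)e^{u^2/(2v)}$ is eventually bounded along this subsequence. This proves (ii) by contradiction. Finally, $\kappa_1$ is the variance $2-\pi/2$ of $R$. ∎

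## Appendix B. Proof of Theorem 3.3

We first show that the particle stays near one group of bridges. We then estimate its transitions within that group, and finally control the end of the time interval.

### B.1 Conventions and Basic Estimates

Fix $0<\epsilon<1/100$ and $v\in(\kappa_k,1)$, and let $M$ be large. Constants $c,C>0$ may depend on $\epsilon$, $v$ and the quantities fixed in the theorem. They never depend on $M$, $\rho$ or the choice of minimizers. In exponents, $O(\epsilon)$ has an absolute constant. A quantity is *negligible* if it is $O(M^{-A})$ for every $A$, and an event is negligible if its probability is.

Outside a negligible event, $|Y_0|\le1$ and

$$
|W_t-W_{t'}|\le\log M\cdot\max(|t-t'|,1/M)^{1/2}\qquad\text{for all }t,t'\in[0,1].\tag{B.1}
$$

This follows from the reflection principle and a union bound over a grid of mesh about $1/M$. We condition on such $Y_0$ and $W$, so that the motion between jumps is deterministic. We use three elementary facts.

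- **(F1)** The expected number of jumps of a given kind is the expected time integral of their rate.
- **(F2)** On an interval of length $\ell$, the probability that no jump of a given kind occurs while its rate stays above $\Lambda$ is at most $e^{-\Lambda\ell}$.
- **(F3)** Suppose the drift of $Y_t-ta$ is nonpositive above some level. Between jumps, this process exceeds the maximum of that level and its starting value by at most $\eta$ times the oscillation of $W$. The analogous bound holds from below.

The function $au+b(u^2-1)$ has mean zero under $\phi_1$. The integral of (3.1) is therefore half the $L^1(\phi_1)$ norm of this function, which is at least $c(|a|+|b|)$ by equivalence of norms on $\mathbb R^2$. Hence the standardized density of $J_t^z$ is always at most

$$
C(1+u^2)\phi_1(u).\tag{B.2}
$$

By dominated convergence, it tends to $R$ in $\|\cdot\|$ when $a>0$ and $b/a\to0$.

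For $|x|\le3M$, we have $|\xi_t^z(x)|\le CM^2/\tau_t^2$. Lemma 3.1, (B.2) and Markov's inequality show that the rate of jumps from such an $x$ to points outside $[m-r,m+r]$ is at most

$$
C_p\,\frac{M^2}{\tau_t^2\,r^{2p}}\Big(\tau_t^p+\sum_zw_t^z(x)\,|tz-m|^{2p}\Big)\qquad\text{for every integer }p\ge2.\tag{B.3}
$$

Let $t_*$ be the first $t\ge1/2$ with $\sigma_t\le M^{-\epsilon}$, and put $t_*=1$ if there is none. In both cases, $\sigma_{t_*}\le1/\log M$.

### B.2 Localization

**Lemma B.1.** *Outside a negligible event, there is a sign $\hat S$ in the support of $S$ such that $|\hat SY_t-tM|\le M^\epsilon$ for all $t\in[3/4,t_*]$.*

*Proof. Step 1: early times.* On $[0,2M^{-1/2}]$, we have $\tau_t\ge\eta^2t/2$. With $m=0$ and $r=M^{3/4}/2$, the bound (B.3) is at most $C_pM^{3-p/2}$, hence negligible. While $|Y_t|\le M^{3/4}$, the drift is $O(M)$, so the particle moves by $O(M^{1/2})$ between jumps. Thus $|Y_t|\le M^{3/4}$ on this interval, outside a negligible event.

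*Step 2: choice of a sign.* If $S=1$ almost surely, put $T=M^{-1/2}$ and $L=-M$. Otherwise, put $L=M^{1/2}/4$ and let $T$ be the first time $t\ge M^{-1/2}$ with $|Y_t|\ge M^{1/2}/2$.

In the second case, let $t\in[M^{-1/2},2M^{-1/2}]$ and $|x|\le M^{1/2}/2$. Since $0\le b_t\le1/(2t)$, every atom $z$ satisfies

$$
\xi_t^z(x)\le\frac{x^2-t^2z^2}{2t\tau_t}\le-cM^{3/2}.
$$

By Lemma 3.1, $f_{t,x}$ has second moment $(1+o(1))(tM)^2$ and fourth moment $O((tM)^4)$. By the Paley–Zygmund inequality, it has mass at least $c$ outside $[-tM/2,tM/2]$. So (F2) gives $T\le2M^{-1/2}$ outside a negligible event. Reflecting if necessary, we assume $Y_T>0$ in this case.

*Step 3: upper bound.* Put $y_t=Y_t-tM$, and consider $t\in[T,t_*]$ up to the first exit of $Y$ from $[L,3M]$. Since $p_t^{-z}(x)/p_t^z(x)=e^{-2tzx/\tau_t}$, the negative atoms, if any, have total weight at most $e^{-cM}$. Hence $\bar z_t\in[M-1,M+n]$, and (2.2) gives

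$$
\text{drift of }Y\ge0\ \text{ if }y\le-1,\qquad \text{drift of }y\le-\tfrac12(1-\alpha)M\ \text{ if }y\ge n.\tag{B.4}
$$

Here $\tau_t\ge cM^{-1/2}$. By (B.3) with $m=tM$, outside a negligible event all jumps land in $|y|\le M^\epsilon/4$. Then (F3) and (B.4) yield

$$
Y_t\ge\min(Y_T,M^{1/2}/2)-\eta\log M,\qquad y_t\le M^{3/4}+\eta\log M,
$$

so the exit does not occur. By time $1/2$, the particle has either jumped or reached $y\le n$. From then on, (F3) gives $y_t\le M^\epsilon$.

*Step 4: lower bound.* For $t\ge1/2$, we have $b_t\le0$, so

$$
\xi_t^z(x)\le\frac{z(x-tz)+\eta^2/2}{\tau_t}.\tag{B.5}
$$

Thus $\lambda_t\ge cM^{1+\epsilon}$ when $y\le-M^\epsilon/4$. Divide $[1/2,t_*]$ into intervals with lengths in $[1/M,2/M]$. By (F2) and Step 3, outside a negligible event each interval contains a time with $y\ge-M^\epsilon/4$. Below $-1$, the drift of $y$ is at least $-M$. Therefore $y_t\ge-M^\epsilon/4-4-\eta\log M\ge-M^\epsilon$ on $[3/4,t_*]$. ∎

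### B.3 Transitions Between Bridges

The sign $\hat S$ is known at time $3/4$. We write the estimates for $\hat S=1$. For the other sign, they apply to $-Y$.

The function $s_t=t/\sigma_t$ increases on $[1/2,1]$. For $a\in[7,9]$, define $t[a]$ by $s_{t[a]}^2=a\log M$. Since $\rho\le1/\log M$,

$$
1-t[a]\sim\frac1{\eta^2a\log M},\qquad 1-t_*=O(\log^{-2}M).\tag{B.6}
$$

The *tube* is the set of $(t,x)$ with $t\in[t[7],t_*]$ and $|x-tM|\le M^\epsilon$. In this subsection we start at time $t[7]$ and stop the process when it leaves the tube. Put $u=(x-tM)/\sigma_t$, and abbreviate $w^{M+j}$ and $\lambda^{M+j}$ by $w_j$ and $\lambda_j$. In the tube, $s_t\le M^\epsilon$ and $|u|\le M^{2\epsilon}$, so

$$
\lambda_j=\frac M{\sigma_t}\,w_j\,\big(js_t-u+O(M^{-1/2})\big)_+,\qquad
\frac{w_i}{w_j}=\frac{\nu_i}{\nu_j}\,e^{(i-j)s_t(u-js_t)-(i-j)^2s_t^2/2}.\tag{B.7}
$$

The negative atoms have weight at most $e^{-cM}$. Even after multiplication by any fixed power of $M$, this is $o(e^{-s_t^2})$. In particular,

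$$
\lambda_j\le CM^{1+3\epsilon}w_j,\qquad\lambda\le CM^{1+3\epsilon}.\tag{B.8}
$$

A jump from $(t,x)$ has *label* $j$ if

$$
E_j:=\sum_{z\ne M+j}(z-M-j)^2\,\lambda_t^z(x)\le s_t^{-3}\lambda_j .
$$

There is at most one label. It depends only on the state before the jump, and label $j$ implies $\lambda\le2\lambda_j$.

**Lemma B.2.** *In the tube, unlabelled jumps have rate at most $M^{1+O(\epsilon)}e^{-s_t^2/2}$. A jump with label $j$ lands at $u=js_t+U$, where the conditional density of $U$ is at most $Ce^{-U^2/(2v)}$. For $k=1$, $U$ is Gaussian with bounded mean and variance $\kappa_1+o(1)$.*

*Proof.* If all $\lambda_j$ vanish, only the negative atoms contribute and the rate bound holds. Otherwise, let $i$ be the smallest index with $\lambda_i>0$. By (B.7), $u\le is_t+O(M^{-1/2})$, so $w_l\le Ce^{-s_t^2/2}$ for $l>i$. Hence $E_i\le CM^{1+3\epsilon}e^{-s_t^2/2}$. If there is no label, then $\lambda\le\lambda_i+E_i\le(s_t^3+1)E_i$, which proves the first claim.

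Now suppose the label is $j$, and express all densities in the coordinate $u-js_t$. By (B.2), $J_{t,x}$ is uniformly bounded and

$$
\|J_{t,x}-J_t^{M+j}\|\le Cs_t^2E_j/\lambda\le C/s_t\to0 .
$$

Also $|b_t|\sigma_t/M\to0$, so $\|J_t^{M+j}-R\|\to0$. Optimality is invariant under affine changes of coordinates. Theorem 3.2(ii) and Lemma 3.1 give the remaining claims. ∎

Define

$$
\theta(v)=\min_{a\in\mathbb R}\Big\{\frac{a^2}{2v}+\Big(\frac12-a\Big)_+\Big\}=\begin{cases}(1-v)/2,&v\le1/2,\\ 1/(8v),&v>1/2.\end{cases}
$$

Then $1/8<\theta(v)<1/2$ and $\gamma_k=8\theta(\kappa_k)-1$.

**Lemma B.3.** *Consider a jump with label $j$ at time $t'$, and put $s=s_{t'}$ and $\sigma=\sigma_{t'}$. Condition on the past up to this jump, excluding its destination. For the stopped process, the following hold.*

*(i) The next jump has a label greater than $j$ with probability at most $M^{O(\epsilon)}e^{-\theta(v)s^2}$.*

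*(ii) It has a label less than $j$ with probability at most $Ce^{-s^2/8}$.*

*(iii) If $j\ge1$ and $t'\le t[9]$, it has label $j-1$ with probability at least $ce^{-s^2/8}$.*

*(iv) If $k=1$, $j=0$ and $t'\le t[9]$, it has label $1$ with probability at least $e^{-(\theta(\kappa_1)+o(1))s^2}$.*

*(v) If $\sigma\le2/\log M$, then outside a negligible event $|Y_t-t(M+j)|\le\delta/4$ until the next jump.*

*Moreover, the particle cannot stay in the tube for longer than $CM^{\epsilon-1}$ without jumping.*

*Proof.* In the tube, the drift of $y$ is $-(1-\alpha)M+O(M^{3\epsilon})$. Together with (B.1), this proves the last assertion.

Until the next jump, use the clock $r=(1-\alpha)M(t-t')/\sigma$, so that $r\le CM^{2\epsilon}$. The drift estimate and (B.1) give

$$
u_t=js+U-r+O(M^{-1/3}),\qquad s_t=s+O(M^{-1/3}),\qquad \sigma_t/\sigma=1+O(M^{-1/2}).
$$

Let $\omega_i(u)\propto\nu_ie^{-(u-is)^2/2}$ be the posterior weights with $s$ frozen. By (B.7), we have $w_i=(1+O(M^{-3/10}))\,\omega_i(js+U-r)$ along the path. The jump rate per unit of $r$ is therefore

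$$
h(js+U-r)+O(M^{-1/4}),\qquad h(u)=\sum_i\omega_i(u)(is-u)_+ .
$$

The integrated error is $o(1)$. Up to a factor $1+o(1)$, the probability of crossing an interval without jumping is thus the exponential of minus the integral of $h$ over that interval.

For $0\le a\le s$, the ratio formula in (B.7) gives $h(js-a)=a\,\omega_j(js-a)+O(se^{-s^2/2})$. It also gives

$$
\begin{aligned}
\omega_j(js-a)&\ge1-Ce^{-s(s/2-a)}&&\text{if }a\le s/2,\\
\omega_j(js-a)&\le Ce^{-s(a-s/2)}&&\text{if }j\ge1 .
\end{aligned}
$$

Integrating, we obtain

$$
\int_{a_1}^{a_2}h(js-a)\,\mathrm da\ge\frac{a_2^2-a_1^2}2-C\qquad\text{for }0\le a_1\le a_2\le s/2,\tag{B.9}
$$

and

$$
\int_0^sh(js-a)\,\mathrm da\le\frac{s^2}8+C\qquad\text{for }j\ge1.\tag{B.10}
$$

(i) Along the path, $w_l\le Ce^{-s(s/2-U)_+}$ for all $l>j$. Jumps with label $l$ have rate at most $2\lambda_l$, and the path lasts at most $CM^{\epsilon-1}$. By (B.8) and Lemma B.2, the probability is at most

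$$
CM^{4\epsilon}\int e^{-U^2/(2v)-s(s/2-U)_+}\,\mathrm dU\le CM^{4\epsilon}\,s\,e^{-\theta(v)s^2}.
$$

For the last inequality, split the integral at $|U|=s$. Since $s\le M^\epsilon$, the claim follows.

(ii) A smaller label requires $u\le(j-1)s+o(1)$. The particle must therefore land below $js-s/2$, or reach this point without jumping. Given $U$, (B.9) bounds the probability by $Ce^{-s^2/8+U^2/2}$ in both cases. Since $v<1$, we have $\mathbb Ee^{U^2/2}\le C$.

(iii) For a suitable constant $C_0$, we have $|U|\le C_0$ with probability at least $1/2$. The integrals of $h$ over $[js,js+C_0]$ and over $[(j-1)s-1,(j-1)s]$ are bounded. By (B.10), the particle reaches $(j-1)s-1$ without jumping with probability at least $ce^{-s^2/8}$.

During the next unit of $r$, we have $\lambda_{j-1}\ge cM/\sigma$ and $E_{j-1}\le C(M/\sigma)se^{-s^2/2}$. So the particle jumps there with probability at least $c$, and the label is $j-1$. This whole path lies in the tube, by (B.6).

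(iv) Note that $\kappa_1<1/2$. By Lemma B.2, the event $U\in[\kappa_1s,\kappa_1s+1]$ has probability $e^{-(\kappa_1/2+o(1))s^2}$. During the following unit of $r$,

$$
\lambda_0=0,\qquad \lambda_1=\frac M\sigma\,e^{-(1/2-\kappa_1+o(1))s^2},\qquad E_1\le Ce^{-s^2/2}\lambda_1 .
$$

A jump in this period thus has label $1$, and it occurs with probability $e^{-(1/2-\kappa_1+o(1))s^2}$. The two exponents add up to $(1-\kappa_1)/2=\theta(\kappa_1)$.

(v) Outside a negligible event, $\sigma|U|\le\delta/8$. Along the path, $Y_t-t(M+j)=\sigma(U-r)+o(1)$. By (B.9), the probability that $\sigma(U-r)$ passes from $-\delta/8$ to $-\delta/5$ without a jump is at most $Ce^{-c\log^2M}$. ∎

### B.4 The End of the Interval

**Lemma B.4.** *Given $|Y_{t_*}-t_*(M+j)|\le\delta/4$, the event $|Y_1-M-j|>\delta$ is negligible.*

*Proof.* We may assume $t_*<1$. Then $\tau_t\le M^{-2\epsilon}$ on $[t_*,1]$ and $1-t_*\le CM^{-2\epsilon}$. By (B.1), the oscillation of $W$ on this interval is $o(1)$.

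Put $e_t=Y_t-t(M+j)$ and stop when $|e_t|>\delta$. Since $\delta<1/2$ and $t_*\to1$, before stopping we have $w_t^z\le Ce^{-c(z-M-j)^2/\tau_t}$ for every atom $z$. Hence

$$
\sum_zw_t^z\,|z-M-j|^{2p}\le C_p\tau_t^p\qquad\text{for all integers }p\ge1 .
$$

By (B.3), jumps landing in $|e|>\delta/4$ have rate at most $C_pM^2\tau_t^{p-2}$, which is negligible.

The drift of $e_t$ is $-(1-\alpha)M-\alpha\eta^2te_t/\tau_t+O(1)$. It is negative for $e_t\ge0$, so (F3) gives $e_t\le\delta/4+o(1)$. For $e_t\le0$, it is at least $-2M$.

When $e_t\le-\delta/4$, (B.5) gives $\lambda_t\ge cM^{1+2\epsilon}$. Take a grid of mesh $M^{-1-\epsilon}$ starting at $t_*$. By (F2), outside a negligible event each grid interval completed before stopping contains a time with $e_t\ge-\delta/4$. Hence $e_t\ge-\delta/4-o(1)$, and the process is never stopped. ∎

### B.5 Completion of the Proof

*Upper bound.* Put $t_0=t[8-32\epsilon]$ and $t_1=t[8-16\epsilon]$. By Lemma B.1, outside a negligible event the particle stays in the tube until $t_*$. By (B.8), the expected number of jumps in the tube is at most $CM^{1+3\epsilon}$. For the stopped process after $t_0$, Lemma B.2 and Lemma B.3(i) give

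$$
\begin{aligned}
\mathbb P(\text{some jump is unlabelled})&\le M^{-3+O(\epsilon)},\\
\mathbb P(\text{some label exceeds the preceding label})&\le M^{1-8\theta(v)+O(\epsilon)}.
\end{aligned}\tag{B.11}
$$

Outside these events, the labels form a nonincreasing sequence.

By (B.6) and the last assertion of Lemma B.3, a particle that stays in the tube makes at least $N=\lfloor cM^{1-\epsilon}/\log M\rfloor$ jumps in $[t_0,t_1]$. If the first $N$ labels are nonincreasing and positive, then at least $N/n$ consecutive ones are equal. On $[t_0,t_1]$, we have $e^{-s_t^2/8}\ge M^{-1+2\epsilon}$. By Lemma B.3(iii), the probability of such a run is at most

$$
N\big(1-cM^{-1+2\epsilon}\big)^{N/n-1},
$$

which is negligible. Since $8\theta(v)-1<3$, all jumps in $[t_1,t_*]$ have label $0$ with probability at least $1-M^{1-8\theta(v)+O(\epsilon)}$.

The last jump before $t_*$ occurs within time $CM^{\epsilon-1}$ of $t_*$, where $\sigma_t\le2/\log M$. Apply Lemma B.3(v) to all jumps in this period, and then Lemma B.4. Outside a negligible event, we obtain

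$$
\text{the last jump before }t_*\text{ has label }j\quad\Longrightarrow\quad|\hat SY_1-M-j|\le\delta.\tag{B.12}
$$

Letting $\epsilon\downarrow0$ and $v\downarrow\kappa_k$ proves the upper bound.

*Lower bound for $k=1$.* Let $\epsilon$ be small enough that the bounds (B.11) tend to zero. Put $t_2=t[8+32\epsilon]$ and $t_3=t[8+40\epsilon]$. Let $A_i$ be the event that the first $i$ jumps of the stopped process after $t_2$ occur before $t_3$ and have label $0$. By the first part, $\mathbb P(A_i)\ge1/2$ for $1\le i\le N$, after decreasing the constant in $N$ if necessary.

Let $B_i\subset A_i$ be the event that the following jump has label $1$. The events $B_i$ are disjoint, and Lemma B.3(iv) gives

$$
\sum_{i=1}^N\mathbb P(B_i)\ge M^{1-8\theta(\kappa_1)-O(\epsilon)}.
$$

After $t_2$, we have $e^{-s_t^2/8}\le M^{-1-4\epsilon}$. By (B.8) and Lemma B.3(ii), conditionally on $B_i$ the probability that a later label is smaller than its predecessor is at most $CM^{-\epsilon}$.

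It remains to discard paths with unlabelled jumps and the negligible exceptions to Lemma B.1 and (B.12). Their total probability is at most $M^{-3+O(\epsilon)}$. For small $\epsilon$, this is of lower order, because

$$
8\theta(\kappa_1)-1=3-4(2-\pi/2)=2\pi-5<3 .
$$

With probability at least $M^{-(2\pi-5)-O(\epsilon)}$, the last label is therefore at least $1$ and (B.12) applies. Then $|Y_1|\ge M+1-\delta>M+\delta$. Letting $\epsilon\downarrow0$ completes the proof. ∎
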